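# Uncoupled Iterative Regularization for Monotone Nash Games without Lipschitz, Growth or Compactness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed single-timescale schemes for monotone Nash games rely on compact strategy sets or on a bound on the growth of the game mapping. The usual ways around these hypotheses pool information across players, for instance through the norm of the whole gradient. We show that no pooling is needed. In our scheme each player sees only her own gradient and a common round counter. She takes one clipped, Tikhonov-regularized projection step per round, within a radius computed from her own past gradients. Play converges to the least-norm equilibrium in every finite-dimensional game that has closed convex strategy sets, a continuous monotone mapping and an equilibrium. Convergence is almost sure when gradients are sampled from monotone scenario games with locally square-integrable mappings. A second scheme, with exact gradients and two projections per round, has asymptotic last-iterate residual $O(\ln^3k/k)$ whenever the mapping is also locally Lipschitz. Finally, we show that clipping alone can diverge, and that for five players no deterministic uncoupled scheme always converges if monotonicity is replaced by variational stability.

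## I. INTRODUCTION

Let $N$ players choose strategies $x_i$ from convex sets $K_i\subseteq\mathbb R^{n_i}$. Player $i$ faces the problem

$$\text{minimize } f_i(x_i;x_{-i})\quad\text{subject to } x_i\in K_i,$$

where $f_i$ is convex and differentiable in $x_i$. Put $K=\prod_iK_i$ and $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N)$. The Nash equilibria are the solutions of $\mathrm{VI}(K,F)$, that is, the points $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. The game is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ on $K$. We call a scheme *uncoupled* if player $i$ uses only her set $K_i$, the round number, and the gradients of her own cost observed at the profiles played so far.

Kannan and Shanbhag [11], [12] sought uncoupled schemes for monotone games that take a single projection step per round. In [11], their iterative Tikhonov scheme requires a globally Lipschitz mapping and a bounded equilibrium set. Their proximal schemes require compact sets and strict monotonicity. Related restrictions run through the subject. The original iterative regularization theorems assume a growth bound [1] or boundedness along the iteration [3]. The stochastic Tikhonov scheme of [14], the adaptive learning rules of [10] and the accelerated rule of [5] are analyzed for globally Lipschitz mappings.

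These hypotheses exclude ordinary models, such as quartic costs on an unbounded set. Pricing a nonlinear shared constraint also leaves the standard class: the multiplier is unbounded, and the extended mapping is in general not globally Lipschitz.

A central planner has several remedies. She can use a line search [21], divide the step by $\|F(x)\|$ [2], estimate a local Lipschitz constant [16], [18], or restart all coordinates when the iterate leaves an expanding ball [6]. Each remedy pools information across players. In the distributed version of expanding truncations [15], agents exchange their truncation counts. Pooling is hard to avoid because monotonicity controls only the sum $\sum_i\langle F_i(x),x_i-x_i^*\rangle$, where $x^*$ is an equilibrium. When players rescale their steps separately, this sum no longer governs the iteration.

This paper shows that communication is nevertheless unnecessary. The players keep a common, game-independent steplength sequence and privately adapt the *sets* onto which they project. The contributions are the following.

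1. One uncoupled single-projection scheme converges to the least-norm equilibrium in every continuous monotone game with closed convex strategy sets that has an equilibrium (Theorem 2). The theorem also covers certain non-closed sets and the noise model (A2) below.
2. If in addition the mapping is locally Lipschitz and gradients are exact, an uncoupled two-projection scheme converges with last-iterate residual $O(\ln^3k/k)$ (Theorem 3). This is within logarithmic factors of the $O(1/k)$ rate known for globally Lipschitz games [5].
3. Player-wise clipping or normalization alone diverges in a smooth convex potential game (Proposition 1). For five-player variationally stable games, where a planner still succeeds, every deterministic uncoupled scheme fails on some game (Theorem 4).

To our knowledge, Theorem 2 is the first convergence result for an uncoupled scheme on the full class of solvable continuous monotone games. Both positive results are asymptotic. The radii grow slowly, so transients can be very long, and we claim no uniform bound on their length.

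Section II sets out the model and the clipping example. Section III proves the main estimate on the radii. Sections IV and V analyze the two schemes, and Section VI gives the impossibility result.

## II. PRELIMINARIES

Each player moves her origin to a relative interior point of $K_i$ and works in the span of $K_i$, discarding the orthogonal part of her gradient. This changes neither monotonicity nor the equilibria. Hence every $K_i$ contains a closed ball of some radius $r\in(0,1]$ about $0$. The players need not know $r$ or $N$.

*Assumption 1:* (A1) Player $i$ has compact convex sets $C_i(\rho)$, increasing in $\rho>0$, with $0\in C_i(\rho)\subseteq K_i\cap\{\|x_i\|\le\rho\}$. Every point of $K_i$ has a neighborhood relative to $K_i$ that lies in some $C_i(\rho)$.

When $K_i$ is closed we always take $C_i(\rho)=K_i\cap\{\|x_i\|\le\rho\}$, so (A1) is no restriction. It also admits open and half-open intervals, on which logarithmic utilities are defined. We write $C(s)=\prod_iC_i(s)$.

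In round $k\ge1$ the profile $z^k$ is played, and player $i$ observes the block $g_i^k$ of a vector $g^k$. Let $\mathcal F_k$ be the history before this observation.

*Assumption 2:* (A2) We have $g^k=F(z^k,\xi^k)+w^k$, where:

- the scenario $\xi^k$ has a fixed law and is independent of $\mathcal F_k$;
- every $F(\cdot,\xi)$ is continuous and monotone on $K$, and $F=\mathbb E\,F(\cdot,\xi)$;
- $\mathbb E\max_{x\in C(s)}\|F(x,\xi)\|^2<\infty$ for every $s$;
- $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\kappa(1+\|z^k\|)^\kappa$ for some $\kappa\ge1$.

Thus $F$ is continuous and monotone, and it may grow arbitrarily fast. *Exact feedback* is the special case $g^k=F(z^k)$.

We use two standard facts about continuous monotone mappings [9]. First, $x\in K$ solves $\mathrm{VI}(K,F)$ if $\langle F(y),x-y\rangle\le0$ for all $y\in K$ (Minty's lemma). Second, let $C$ be compact and convex, and let $c$ be any point. Then the solution set of $\mathrm{VI}(C,F)$ is nonempty and convex. As $\epsilon\downarrow0$, the unique solution of $\mathrm{VI}(C,F+\epsilon(\cdot-c))$ tends to the point of that set nearest to $c$.

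*Lemma 1:* Suppose $u_k\ge0$ and $u_{k+1}\le(1-a_k)u_k+o(a_k)+m_k$ for large $k$, where $0<a_k\le1$, $\sum a_k=\infty$ and $\sum m_k$ converges. Then $u_k\to0$.

*Proof:* Put $u_k'=u_k+\sum_{j\ge k}m_j$. Then $u'_{k+1}\le(1-a_k)u'_k+o(a_k)$. For each $\eta>0$, eventually $u'_{k+1}-\eta\le(1-a_k)(u'_k-\eta)$, so $\limsup u'_k\le\eta$. ∎

*Lemma 2:* Let (A1) hold, let $F$ be continuous and monotone, and let $x^*$ be an equilibrium nearest to $c$. For some $s$ and all small $\epsilon>0$ there are solutions $y(\epsilon)\in C(s)$ of $\mathrm{VI}(K,F+\epsilon(\cdot-c))$ with $y(\epsilon)\to x^*$ and $\|y(\epsilon)-y(\epsilon')\|=O(|\epsilon-\epsilon'|/\epsilon)$.

*Proof:* Choose $s$ so that $C(s)$ contains a relative neighborhood of $x^*$. By convexity, a point near $x^*$ solves a variational inequality on $C(s)$ if and only if it solves it on $K$. Hence $x^*$ is locally, and so globally, the solution of $\mathrm{VI}(C(s),F)$ nearest to $c$. The regularized solutions on $C(s)$ therefore tend to $x^*$ and eventually solve the regularized problem on $K$. Adding the inequalities for $y=y(\epsilon)$ and $y'=y(\epsilon')$ gives $\epsilon\|y-y'\|\le|\epsilon-\epsilon'|\,\|y'-c\|$, as in [11, Lemma 3]. ∎

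Write $\mathrm{clip}_M(g)=g\min\{1,M/\|g\|\}$. The obvious uncoupled safeguard for the Tikhonov scheme of [11] is

$$z_i^{k+1}=\Pi_{K_i}\big(z_i^k-\gamma_k(\mathrm{clip}_{M_k}(F_i(z^k))+\epsilon_kz_i^k)\big),\qquad z^1=0.\tag{1}$$

The choice $M_k=1$ is player-wise normalization. The next example, in the spirit of the counterexamples for sign descent in [13], shows that (1) is not enough.

*Proposition 1:* Let $\gamma_k,M_k>0$, $0\le\gamma_k\epsilon_k\le1$, $\sum\gamma_kM_k=\infty$ and $\epsilon_k/M_k\to0$. There is a game with three scalar players, $K=\mathbb R^3$ and a common $C^\infty$ convex cost, which has an equilibrium and in which (1) gives $\|z^k\|\to\infty$.

*Proof:* Let $a_i(x)=4x_i-(x_1+x_2+x_3)+o_i$ with offsets $o_i\in(0,1)$. Define a sequence from $z^1=0$ as follows. Multiply $z^k$ by $1-\gamma_k\epsilon_k$. Then subtract $\gamma_kM_k$ from the coordinate $i$ with the largest $a_i(z^k)$, and add $\gamma_kM_k$ to the other two. Only countably many points can be reached by such moves, so we can choose offsets for which no tie ever occurs.

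The coordinate sums satisfy $\Sigma_{k+1}=(1-\gamma_k\epsilon_k)\Sigma_k+\gamma_kM_k\ge0$. For any $A>0$ and all large $k$, this gives $\Sigma_{k+1}\ge\min\{\Sigma_k,A\}+\gamma_kM_k/2$. Hence $\Sigma_k\to\infty$.

Let $u_k>u_k'$ be the two largest values among the $a_i(z^k)$. Since $u_k>\Sigma_k/3$, the values of $u_k$ form a sequence $0<U_1<U_2<\cdots\to\infty$, and each is attained finitely often. Put $U_0=0$. Choose $U_n'\in(U_{n-1},U_n)$ above every $u_k'$ with $u_k=U_n$. Let $\psi_n$ be a smooth nondecreasing function that equals $0$ up to $U_n'$ and $1$ from $U_n$ on. If the constants $A_n>0$ grow fast enough, then $\psi=\sum_nA_n\psi_n$ satisfies $\psi(u_k)\ge3\psi(u_k')+M_k$ for every $k$.

Take the common cost $\sum_l\Psi(a_l(x))$, where $\Psi'=\psi$. It is convex, and $F_i=4\psi(a_i)-\sum_l\psi(a_l)$ vanishes at $(-1,-1,-1)$. At $z^k$ the leading player has $F_i\ge M_k$, and the other two have $F_i\le3\psi(u_k')-\psi(u_k)\le-M_k$. So $\{z^k\}$ is the sequence generated by (1). ∎

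## III. PRIVATE RADII

Fix a nondecreasing sequence $\lambda_k>1$ with $\lambda_k\to\infty$, and put $t_k=\lambda_k^{-3}$. Player $i$ computes

$$\hat g_i^k=\mathrm{clip}_{\sqrt k}(g_i^k),\qquad v_i^k=\frac1k\sum_{j<k}\|\hat g_i^j\|^2,\qquad\rho_i^k=\frac{\lambda_k}{\ln(e+v_i^k)}.\tag{2}$$

Accumulated squared gradients are familiar from AdaGrad [8], where they set a steplength. Here they set a radius. Unlike an expanding truncation [6], this radius is private and can shrink.

We call play *admissible* if, for all $i$ and $k$,

$$z_i^k\in C_i(\rho_i^k),\qquad\text{and}\qquad z_i^k\in(1-t_k)C_i(\rho_i^k)\ \text{ whenever } v_i^k\ge\lambda_k.\tag{3}$$

In particular $\|z_i^k\|\le\lambda_k$. The second condition gives a player who has seen large gradients a margin from the boundary of $K_i$.

The danger in (2) is that a distant player might keep sending large gradients to a player near the origin, and so hold her radius down forever. Monotonicity rules this out, because the distant player must then see large gradients herself. Put

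$$D_k(s)=\max_{x\in C(s)}\|F(x,\xi^k)\|+\|w^k\|,$$

and consider the condition

$$\frac1k\sum_{j\le k}D_j(s)^2\le e^{o(\lambda_k)}\quad\text{for every }s.\tag{4}$$

Under exact feedback (4) always holds. Under (A2) it holds almost surely for admissible play with $\lambda_k=\ln(k+2)$. Indeed $\mathbb E D_k(s)^2=O(\lambda_k^\kappa)$, so $\sum_kk^{-1-\eta}D_k(s)^2<\infty$ almost surely for all integers $s$ and rational $\eta>0$.

*Lemma 3:* Let (A1) and (A2) hold. Along any admissible play that satisfies (4),

$$\frac1k\sum_{j\le k}\|\hat g^j\|^2\le e^{o(\lambda_k)},\qquad\text{and hence}\qquad\rho_i^k\to\infty\ \text{ for every }i.\tag{5}$$

*Proof:* Fix $s$ so large that each $C_i(s)$ contains the ball of radius $r$. Call player $i$ *free* in round $j$ if $\rho_i^j>s$, and *confined* otherwise. Let $\mathcal A_j$ be the set of free players.

If $i\in\mathcal A_j$, then $e+v_i^j<e^{\lambda_j/s}$, so $\sum_{j'\le j}\|\hat g_i^{j'}\|^2\le jv_i^j+j\le je^{\lambda_j/s}$. Applying this to her last free round up to $k$ gives

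$$\sum_{j\le k:\ i\in\mathcal A_j}\|\hat g_i^j\|^2\le ke^{\lambda_k/s}.\tag{6}$$

Now let $i$ be confined in round $j$, with $g_i^j\ne0$. For all large $j$ we have $v_i^j\ge e^{\lambda_j/s}-e\ge\lambda_j$, so $z_i^j\in(1-t_j)C_i(s)$. We build a test point, in the manner of local boundedness arguments for monotone operators [20]:

$$y_i=z_i^j+t_jr\frac{g_i^j}{\|g_i^j\|},\qquad y_l=0\ \ (l\in\mathcal A_j),\qquad y_l=z_l^j\ \ \text{otherwise}.$$

Then $y\in C(s)$ and $\|z^j-y\|\le N\lambda_j$. Monotonicity of $F(\cdot,\xi^j)$ yields

$$-t_jr\|g_i^j\|+\sum_{l\in\mathcal A_j}\langle g_l^j,z_l^j\rangle=\langle g^j,z^j-y\rangle\ge\langle F(y,\xi^j)+w^j,z^j-y\rangle\ge-N\lambda_jD_j(s).$$

With $\Lambda_j=N\lambda_j^4/r\ge1$, it follows that $\|g_i^j\|\le\Lambda_j\big(\sum_{l\in\mathcal A_j}\|g_l^j\|+D_j(s)\big)$. The same bound holds after clipping:

$$\|\hat g_i^j\|\le\Lambda_j\Big(\sum_{l\in\mathcal A_j}\|\hat g_l^j\|+D_j(s)\Big).\tag{7}$$

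Indeed, if no free player is clipped, the right side is unchanged. If one is clipped, the right side is at least $\sqrt j$.

Square (7), sum over the confined rounds, and use (6). This gives

$$\sum_{j\le k}\|\hat g_i^j\|^2\le O(1)+ke^{\lambda_k/s}+N\Lambda_k^2\Big(Nke^{\lambda_k/s}+\sum_{j\le k}D_j(s)^2\Big)\le ke^{\lambda_k/s+o(\lambda_k)}.$$

Since $s$ can be taken arbitrarily large, (5) follows. ∎

Lemma 3 does not depend on how the players choose their strategies within the sets (3). The next lemma bounds the loss of monotonicity caused by clipping. Its constants depend only on the game and on $s$.

*Lemma 4:* Let (A1) and (A2) hold and let play be admissible. For deterministic $y\in C(s)$ and $t\in[0,1]$, put $\bar y=(1-t)y$ and

$$Z_k=(1-t)\langle F(y,\xi^k),z^k-y\rangle+t\langle F(0,\xi^k),z^k\rangle+\langle w^k,z^k-\bar y\rangle.$$

Then $|Z_k|=O(\lambda_kD_k(s))$, $\ \mathbb E[Z_k\mid\mathcal F_k]=\langle F(y),z^k-y\rangle+O(t\lambda_k)$, and

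$$\langle\hat g^k,z^k-\bar y\rangle\ge Z_k-O(\lambda_kk^{-1/2})\big(\|\hat g^k\|^2+D_k(s)^2\big).\tag{8}$$

*Proof:* The first two claims follow from $\|z^k\|=O(\lambda_k)$. Since $z^k-\bar y=(1-t)(z^k-y)+tz^k$, monotonicity gives $\langle g^k,z^k-\bar y\rangle\ge Z_k$. This proves (8) when no player is clipped. Otherwise $\|\hat g^k\|\ge\sqrt k$, and

$$|\langle\hat g^k,z^k-\bar y\rangle-Z_k|\le O(\lambda_k)\big(\|\hat g^k\|+D_k(s)\big)\frac{\|\hat g^k\|}{\sqrt k},$$

which again gives (8). ∎

## IV. ITERATIVE TIKHONOV SCHEME WITH PRIVATE RADII

Take the game-independent sequences

$$\lambda_k=\ln(k+2),\qquad\gamma_k=k^{-2/3},\qquad\epsilon_k=1/\lambda_k.$$

Player $i$ picks any center $c_i$, starts at $z_i^1=0$, maintains (2), and plays

$$z_i^{k+1}=\Pi_{(1-t_{k+1})C_i(\rho_i^{k+1})}\Big(z_i^k-\gamma_k\big(\hat g_i^k+\epsilon_k(z_i^k-c_i)\big)\Big).\tag{9}$$

This takes one gradient and one projection per round. Apart from her strategy, she updates a single scalar.

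*Theorem 2:* Let (A1) and (A2) hold, and let $\{z^k\}$ be generated by (9).

(a) If there is an equilibrium $x^*$ nearest to $c$, then $z^k\to x^*$ almost surely. For closed $K$, this applies whenever an equilibrium exists.

(b) If $K$ is closed and there is no equilibrium, then $\{z^k\}$ is almost surely unbounded.

Taking $c$ to be the origin of the original coordinates gives the least-norm equilibrium.

*Proof:* Play is admissible, so (4) and (5) hold almost surely. Let $\{y_k\}$ be any deterministic sequence in some $C(s)$ with $\|y_{k+1}-y_k\|=O(1/k)$. Put $\bar y_k=(1-t_k)y_k$ and $u_k=\|z^k-\bar y_k\|^2$.

By (5), for all large $k$ the point $\bar y_k$ lies in the set onto which (9) projects. Nonexpansivity of the projection and $\|\bar y_{k+1}-\bar y_k\|=O(1/k)$ then give

$$u_{k+1}\le u_k-2\gamma_k\langle\hat g^k+\epsilon_k(z^k-c),z^k-\bar y_k\rangle+O(\gamma_k^2)\big(\|\hat g^k\|^2+\lambda_k^2\big)+O(\lambda_k/k).$$

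Apply Lemma 4 with $y=y_k$ and $t=t_k$. Since $t_k\lambda_k=o(\epsilon_k)$ and $\lambda_k/k=o(\gamma_k\epsilon_k)$, we obtain

$$u_{k+1}\le u_k-2\gamma_k\langle F(y_k)+\epsilon_k(z^k-c),z^k-y_k\rangle+o(\gamma_k\epsilon_k)+m_k,\tag{10}$$

where

$$m_k=\underbrace{-2\gamma_k\big(Z_k-\mathbb E[Z_k\mid\mathcal F_k]\big)}_{\text{Term 1}}+\underbrace{O(\lambda_kk^{-7/6})\big(\|\hat g^k\|^2+D_k(s)^2+\lambda_k^2\big)}_{\text{Term 2}}.$$

Term 1 is a martingale difference with second moment $O(k^{-4/3}\lambda_k^{2+\kappa})$, so its sum converges almost surely. By (4) and (5), the last factor of Term 2 has partial sums at most $k^{1+o(1)}$. The rounds $2^n\le k<2^{n+1}$ therefore contribute at most $2^{-n/6+o(n)}$. Hence $\sum m_k$ converges almost surely.

(a) For large $k$ take $y_k=y(\epsilon_k)$ from Lemma 2. Its increments are $O(1/k)$, and its defining inequality gives

$$\langle F(y_k)+\epsilon_k(z^k-c),z^k-y_k\rangle\ge\epsilon_k\|z^k-y_k\|^2=\epsilon_ku_k+o(\epsilon_k).$$

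So (10) becomes $u_{k+1}\le(1-2\gamma_k\epsilon_k)u_k+o(\gamma_k\epsilon_k)+m_k$. Lemma 1 gives $u_k\to0$, and $\bar y_k\to x^*$.

(b) Take $y_k\equiv y\in K$, and note that $\langle z-c,z-y\rangle\ge-\|y-c\|^2/4$ for every $z$. Let $\tilde z^k$ be the average of $z^1,\dots,z^k$ with weights $\gamma_j$. Summing (10) gives $\limsup_k\langle F(y),\tilde z^k-y\rangle\le0$. Almost surely this holds for all $y$ in a countable dense subset of $K$. If $\{z^k\}$ were bounded, a limit point of $\{\tilde z^k\}$ would be an equilibrium, by continuity and Minty's lemma. ∎

*Remark:* The slow decay of $\epsilon_k$ serves only to dominate the margin $t_k$. If every $K_i$ is open, for example if the game is unconstrained, one may take $t_k=0$ and $\epsilon_k=k^{-\alpha}$ with $0<\alpha<1/3$. In Lemma 3, replace the displacement $t_jr$ by a constant so small that the test point stays in some fixed $C(s')$, and use $D_j(s')$. The proof of Theorem 2 is unchanged.

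## V. MODIFIED SCHEME FOR LOCALLY LIPSCHITZ GAMES

In this section $K$ is closed and feedback is exact. For a mapping $H$, let $\mathrm{res}_H(x)=\operatorname{dist}(0,H(x)+N_K(x))$, where $N_K(x)$ is the normal cone.

For a residual near $1/k$ we take $\epsilon_k$ near $1/k$, and the argument of Section IV then no longer bounds the iterates. We therefore give each player a soft wall, which she moves outward only if she presses against it persistently. Let $\phi(p)=pe^{-1/p}$ for $p>0$, and $\phi(p)=0$ otherwise. This function is convex, nondecreasing and $1$-Lipschitz. For a wall position $b_i\ge1$, define

$$h_i(x_i)=\phi(\|x_i\|-b_i)\,\frac{x_i}{\|x_i\|},\qquad h_i(0)=0.$$

The mapping $h=(h_1,\dots,h_N)$ is the gradient of a convex function and is $1$-Lipschitz.

Take

$$\lambda_k=\ln\ln(k+15),\qquad\gamma_k=e^{-\lambda_k},\qquad\epsilon_k=\frac{\ln^2(k+15)}{k+15}.$$

Let $S_i^k=(1-t_k)C_i(\rho_i^k)$ if $v_i^k\ge\lambda_k$, and $S_i^k=C_i(\rho_i^k)$ otherwise. Starting from $x_i^1=q_i^0=0$ and $b_i=1$, player $i$ plays $z_i^k$ and updates as follows:

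$$\begin{aligned}z_i^k&=\Pi_{S_i^k}(x_i^k-\gamma_kq_i^{k-1}),\\ q_i^k&=\hat g_i^k+h_i(z_i^k)+\epsilon_kz_i^k,\\ x_i^{k+1}&=\Pi_{S_i^k}(x_i^k-\gamma_kq_i^k).\end{aligned}\tag{11}$$

Let $\bar\phi_i^n$ be the average of $\phi(\|z_i^k\|-b_i)$ over the block $I_n=\{k:2^n\le k<2^{n+1}\}$. At the end of the block she raises $b_i$ by one if $\bar\phi_i^n>1/\lambda_{2^n}$.

Without its safeguards, (11) is Popov's method [19] applied to a Tikhonov-regularized mapping. See [7] for the relation of such methods to anchoring.

*Theorem 3:* Let each $K_i$ be closed and convex. Let $F$ be monotone and locally Lipschitz on $K$, and suppose an equilibrium exists. With exact feedback, the play $z^k$ of (11) converges to an equilibrium, and

$$\mathrm{res}_F(z^k)=O(\ln^3k/k),$$

with a constant that depends on the game.

The proof uses a strongly monotone variant of the residual potential of Cai, Oikonomou and Zheng [4].

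*Lemma 5:* Let $x\in K$, $z=\Pi_K(x-\gamma q)$ and $x'=\Pi_K(x-\gamma H(z))$. Suppose $H$ is $L$-Lipschitz and $\epsilon$-strongly monotone on $\{x,z,x'\}$, with $\gamma L\le1/4$ and $\gamma\epsilon\le1$. Put $P_H(x,q)=\mathrm{res}_H(x)^2+2\|H(x)-q\|^2$. Then

$$(1+\gamma\epsilon)P_H(x',H(z))\le P_H(x,q),\qquad\mathrm{res}_H(z)\le3\sqrt{P_H(x,q)}.$$

*Proof:* By scaling $H$ and $q$, we may take $\gamma=1$. Choose $\nu\in N_K(x)$ such that $a=H(x)+\nu$ has norm $\mathrm{res}_H(x)$. Put

$$\delta=H(x)-q,\quad\delta'=H(x')-H(z),\quad d_1=x-z,\quad d_2=z-x',\quad d=d_1+d_2.$$

Then $a'=d+\delta'$ lies in $H(x')+N_K(x')$. Strong monotonicity gives $\langle a',d\rangle\le\langle H(x),d\rangle-\epsilon\|d\|^2$. Since $\|a'\|^2=2\langle a',d\rangle-\|d\|^2+\|\delta'\|^2$, we get

$$\|a'\|^2+2\epsilon\|d\|^2\le2\langle H(x),d\rangle-\|d\|^2+\|\delta'\|^2.$$

From $\nu\in N_K(x)$ we have $\langle H(x),d_1\rangle\le\langle a,d_1\rangle$. From $d_1-q\in N_K(z)$ we have $\langle H(x),d_2\rangle\le\langle d_1+\delta,d_2\rangle$. Therefore

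$$2\langle H(x),d\rangle-\|d\|^2\le2\langle a,d_1\rangle-\|d_1\|^2+2\langle\delta,d_2\rangle-\|d_2\|^2\le P_H(x,q)-\tfrac12\|d_2\|^2.$$

Using $2\|d\|^2\ge\|a'\|^2-2\|\delta'\|^2$ and $\|\delta'\|\le\|d_2\|/4$, we conclude that

$$(1+\epsilon)\big(\|a'\|^2+2\|\delta'\|^2\big)\le P_H(x,q)-\tfrac12\|d_2\|^2+(3+4\epsilon)\|\delta'\|^2\le P_H(x,q).$$

For the second claim, $x=\Pi_K(x+\nu)$ gives $\|d_1\|\le\|\nu+q\|\le\|a\|+\|\delta\|$. Hence $\mathrm{res}_H(z)\le\|H(z)+d_1-q\|\le\frac54\|d_1\|+\|\delta\|\le3\sqrt{P_H(x,q)}$. ∎

*Proof of Theorem 3:* Play is admissible, so (5) holds. For $y\in S^k=\prod_iS_i^k$, the two projections in (11) give

$$\begin{aligned}2\gamma_k\langle q^k,x^{k+1}-y\rangle&\le\|x^k-y\|^2-\|x^{k+1}-y\|^2-\|x^{k+1}-x^k\|^2,\\ 2\gamma_k\langle q^{k-1},z^k-x^{k+1}\rangle&\le\|x^{k+1}-x^k\|^2-\|z^k-x^{k+1}\|^2.\end{aligned}$$

Add these and apply Young's inequality to $2\gamma_k\langle q^k-q^{k-1},z^k-x^{k+1}\rangle$. The result is

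$$2\gamma_k\langle q^k,z^k-y\rangle\le\|x^k-y\|^2-\|x^{k+1}-y\|^2+\gamma_k^2\|q^k-q^{k-1}\|^2.\tag{12}$$

*Step 1: a bound on each block.* Fix $y\in K$. Write $\lambda=\lambda_{2^n}$ and $\bar y=(1-\lambda^{-3})y$, and note that $\lambda_k=\lambda+o(1)$ on $I_n$. For large $n$, (5) gives $\bar y\in S^k$ throughout $I_n$.

Apply (12) at $\bar y$, divide by $2\gamma_k$, and average over $I_n$. The distances are $O(\lambda)$, the sequence $1/\gamma_k$ increases, and $\|q^k\|\le\|\hat g^k\|+O(\lambda)$. Summation by parts and (5) give

$$2^{-n}\sum_{k\in I_n}\langle q^k,z^k-\bar y\rangle\le O(\lambda^2e^\lambda2^{-n})+e^{-\lambda+o(\lambda)}=O(\lambda^{-2}).$$

We bound the three parts of $q^k$ from below. For $\hat g^k$ we use Lemma 4 and (5). For the wall we use $\langle h_i(z_i^k),z_i^k-\bar y_i\rangle\ge\phi(\|z_i^k\|-b_i)(b_i-\|y\|)$. The Tikhonov term is at least $-\epsilon_k\|y\|^2$. With $\tilde z^n$ denoting the average of $z^k$ over $I_n$, this yields

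$$\langle F(y),\tilde z^n-y\rangle+\sum_i\bar\phi_i^n\,(b_i-\|y\|)\le O(\lambda^{-2}).\tag{13}$$

*Step 2: the walls stop moving.* Take $y=x^*$, an equilibrium, so that the first term of (13) is nonnegative. Let $\mathcal J$ be the set of players with $b_i\to\infty$. For large $n$, every $i\notin\mathcal J$ has $\bar\phi_i^n\le1/\lambda$. Hence

$$\sum_{i\in\mathcal J}\bar\phi_i^n\,(b_i-\|x^*\|)\le(1+N\|x^*\|)/\lambda.$$

Eventually $b_i-\|x^*\|\ge1+N\|x^*\|$ for all $i\in\mathcal J$. Then $\bar\phi_i^n\le1/\lambda$ for these players too, and their walls stop. So $\mathcal J$ is empty. From now on $b$ and $h$ denote the final values, and $\bar\phi_i^n\to0$ for all $i$.

*Step 3: an equilibrium lies within the walls.* Jensen's inequality gives $\phi(\|\tilde z_i^n\|-b_i)\le\bar\phi_i^n\to0$. So $\{\tilde z^n\}$ has a limit point $\bar x\in K$ with $\|\bar x_i\|\le b_i$ for all $i$. By (13), $\langle F(y),\bar x-y\rangle\le0$ for every $y\in K$. Thus $\bar x$ is an equilibrium, and $h(\bar x)=0$.

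*Step 4: the iterates are bounded.* We have $\langle F(z),z\rangle\ge-\|F(0)\|\|z\|$, while $\langle h(z),z\rangle$ grows quadratically. Choose $R\ge1+\sum_i(b_i+1)$ such that $\langle F(z)+h(z),z\rangle\ge1$ for all $z\in K$ with $\|z\|\ge R-1$. Let $B\ge1$ bound $\|F(z)\|+\|h(z)\|+\|z\|$ on $K\cap\{\|z\|\le R+1\}$. Consider only rounds with $\sqrt k\ge B$ and $\gamma_k\le1/(2B^2)$.

We claim that the property

$$\|x^k\|\le R,\qquad\|q^{k-1}\|\le B\tag{14}$$

passes from $k$ to $k+1$. Since $0\in S^k$, (14) gives $\|z^k\|\le R+1$. So no player is clipped, and $\|q^k\|\le B$. If $\|z^k\|\le R-1$, then $\|x^{k+1}-z^k\|\le\gamma_k\|q^k-q^{k-1}\|\le1$. Otherwise (12) with $y=0$ gives $\|x^{k+1}\|^2\le\|x^k\|^2-2\gamma_k+4\gamma_k^2B^2\le R^2$. In both cases $\|x^{k+1}\|\le R$.

The fraction of rounds in $I_n$ with $\|z^k\|>R-1$ is at most $\sum_i\bar\phi_i^n/\phi(1)$, which tends to zero. So there are arbitrarily late consecutive rounds $j-1$ and $j$ in which the play has norm at most $R-1$. For these, $\|q^{j-1}\|,\|q^j\|\le B$ and $\|x^{j+1}-z^j\|\le1$. Hence (14) holds at $k=j+1$, and forever after.

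It follows that every $v_i^k$ is bounded. The margins are therefore eventually switched off. The radii tend to infinity, so the projections in (11) eventually coincide with $\Pi_{K_i}$.

*Step 5: the rate.* Put $H_k=F+h+\epsilon_kI$. These mappings have a common Lipschitz constant on $K\cap\{\|z\|\le R+1\}$, and $\gamma_k\to0$. So Lemma 5 applies for all large $k$. With $p_k=P_{H_k}(x^k,q^{k-1})^{1/2}$, it gives

$$p_{k+1}\le(1+\gamma_k\epsilon_k)^{-1/2}p_k+2R(\epsilon_k-\epsilon_{k+1}).$$

Since $\epsilon_k/\epsilon_{k+1}=1+O(1/k)$ and $k\gamma_k\epsilon_k\to\infty$, for large $k$

$$\frac{p_{k+1}}{\epsilon_{k+1}}\le\Big(1-\frac{\gamma_k\epsilon_k}5\Big)\frac{p_k}{\epsilon_k}+o(\gamma_k\epsilon_k).$$

Lemmas 1 and 5 now give $\mathrm{res}_{H_k}(z^k)=o(\epsilon_k)$.

It remains to remove the wall. Choose $\nu\in N_K(z^k)$ with $\|H_k(z^k)+\nu\|=o(\epsilon_k)$, and take the inner product with $z^k-\bar x$. Put $\pi_i=\|z_i^k\|-b_i$. Since $\langle F(z^k)+\nu,z^k-\bar x\rangle\ge0$ and $\|\bar x_i\|\le b_i$, we get

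$$\sum_i\pi_i\phi(\pi_i)\le\langle h(z^k),z^k-\bar x\rangle=O(\epsilon_k).$$

If $\pi_i\ge1/\ln k$, then $\phi(\pi_i)=O(\epsilon_k\ln k)$. Otherwise $\phi(\pi_i)\le1/k$. Hence $\|h(z^k)\|=O(\epsilon_k\ln k)$, and $\mathrm{res}_F(z^k)=O(\ln^3k/k)$.

Finally, $\bar x$ solves $\mathrm{VI}(K,F+h)$, so Lemma 2 applies to $F+h$ with $c=0$. Strong monotonicity gives $\|z^k-y(\epsilon_k)\|\le\mathrm{res}_{H_k}(z^k)/\epsilon_k\to0$. Thus $z^k$ converges. Its limit is an equilibrium because $\mathrm{res}_F(z^k)\to0$. ∎

## VI. VARIATIONALLY STABLE GAMES

Lemma 3 uses monotonicity at test points that are not equilibria. Many convergence proofs need it only relative to an equilibrium. We now show that this weaker property does not suffice for uncoupled schemes.

Let $\mathcal V$ be the class of games with five scalar players and $K=\mathbb R^5$ in which $F$ is locally Lipschitz, each $F_i$ is nondecreasing in $x_i$, and some $x^*$ satisfies

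$$\langle F(x),x-x^*\rangle>0\quad\text{for all }x\ne x^*.$$

This is global variational stability [17], and $x^*$ is the unique equilibrium. A planner solves all these games with the step $z^{k+1}=z^k-k^{-1}F(z^k)/\max\{1,\|F(z^k)\|\}$. Indeed, $\|z^k-x^*\|^2$ then increases by at most $k^{-2}$ per round, so it converges, and $\sum1/k=\infty$ excludes a positive limit.

*Theorem 4:* For any five deterministic uncoupled rules with exact gradient feedback, there is a game in $\mathcal V$ in which play does not converge to the equilibrium.

*Proof:* Suppose the rules converge in every game of $\mathcal V$. We use one device twice. Given points played successively by one player, start from $J_0=[0,1]$. Let $J_k$ be the second or the fourth fifth of $J_{k-1}$, whichever is farther from her $k$th point. That point is at distance at least $5^{-k}/2$ from $J_k$.

*Step 1: player 4 serves as a clock.* Apply the device to player 4, answering her with a function $\chi$ built along the way. It equals $-5^{-k}$ and $5^{-k}$ at the left and right ends of $J_k$. It is affine between consecutive endpoints and has slope one outside $J_0$. Her $k$th point lies outside $J_k$, so its value is already determined when it is needed.

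The resulting $\chi$ is increasing and Lipschitz, and it vanishes at the point $\theta^*$ common to all the $J_k$. The game with $F_4=\chi(x_4)$ and $F_i=x_i$ for $i\ne4$ lies in $\mathcal V$. So her points $\theta_k$ tend to $\theta^*$, and none equals $\theta^*$. In particular, each point of $\Theta=\{\theta_k\}$ is isolated and is visited finitely often.

*Step 2: player 5 makes moving targets possible.* Given functions $\alpha_1,\alpha_2,\alpha_3$ on $\Theta$, let $y^k=(x_1^k,x_2^k,x_3^k,\theta_k)$ be the play when player $i\le3$ is answered with $x_i^k-\alpha_i(\theta_k)$. Let $a\in\mathbb R^3$. We claim that this play occurs in a game of $\mathcal V$ with $x_i^*=a_i$ for $i\le3$, in each of two cases:

(i) each $\alpha_i$ equals $a_i$ at all but finitely many points of $\Theta$;

(ii) $\|y^k_{-i}\|\to\infty$ for each $i\le3$.

In both cases there are $T\le\infty$ and smooth functions $\eta_i$ and $\delta_i>0$ of $y_{-i}\in\mathbb R^3$ such that

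- $\eta_i(y^k_{-i})=\alpha_i(\theta_k)-a_i$ for all $k$, and this value is zero for $k\ge T$;
- $\delta_i(y^k_{-i})\le5^{-k}/2$ for $k<T$.

In case (i), take $T$ finite, $\delta_i$ constant, and $\eta_i$ a finite sum of bumps in $x_4$. In case (ii), take $T=\infty$ and interpolate on the closed discrete set $\{y^k_{-i}\}$, each point of which is visited finitely often.

For $d\in\mathbb R$, write $x=(y,x_5)$, put $s_i=\Pi_{[-1,1]}((x_5-d)/\delta_i)$, and define

$$F_i=x_i-a_i-\eta_i|s_i|\ \ (i\le3),\qquad F_4=\chi(x_4),\qquad F_5=\sum_{i\le3}\frac{(1+\eta_i^2)s_i}{\delta_i}.$$

This mapping is locally Lipschitz, and each $F_i$ is nondecreasing in $x_i$. Let $x^*=(a,\theta^*,d)$. Since $(x_5-d)s_i/\delta_i\ge s_i^2$, for $x\ne x^*$ we have

$$\langle F(x),x-x^*\rangle\ge\sum_{i\le3}\Big(\tfrac12(x_i-a_i)^2+s_i^2\Big)+\chi(x_4)(x_4-\theta^*)>0.$$

So the game lies in $\mathcal V$ for every $d$.

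To choose $d$, apply the interval device to player 5. In round $k<T$, answer her with $\pm\sum_i(1+\eta_i^2)/\delta_i$ evaluated at $y^k$. The sign is positive when her point lies to the right of her interval $J_k$. Take $d$ in all these intervals.

By induction on $k<T$, the game gives player 5 exactly these answers, $|s_i|=1$, and players 1 to 3 receive $x_i^k-\alpha_i(\theta_k)$. For $k\ge T$ they receive the same, because $\eta_i(y^k_{-i})=0$. This proves the claim. By our hypothesis, $x_i^k\to a_i$ for $i\le3$ in case (i).

*Step 3: the players are led away in turn.* Start with $\alpha\equiv0$. At stage $n=1,2,\dots$, the current $\alpha$ satisfies (i) for some $a$. Choose a round $T_n$, later than all those chosen before, from which on $|x_i^k-a_i|\le1$ for $i\le3$. For the player $i\equiv n\pmod3$, redefine $\alpha_i$ to equal $n$ at all points of $\Theta$ not visited before round $T_n$.

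This change leaves the play up to round $T_n$ intact. It also leaves the entire play of the other two players intact. The functions $\alpha_i$ stabilize at every point of $\Theta$; consider the play under their limits. For $n\ge3$ and $T_n\le k\le T_{n+1}$, two of the first three players have $x_i^k\ge n-3$. Hence (ii) holds. By Step 2, this unbounded play occurs in a game of $\mathcal V$, a contradiction. ∎
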